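# Shrinkage without exogeneity in quantile regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage of individual effects is usually thought to buy efficiency at the price of a random effects assumption. For least squares this is so: once the individual means of the covariates are included, no penalty on the effects alters the slope estimate. We show that $\ell_1$ penalized quantile regression behaves differently. The setting is the location shift model with a fixed number $m\ge2$ of observations per individual, bounded covariates, and iid errors having a positive density and finite Fisher information. The effects may depend on the covariates in any way. With the individual means included, the penalized estimator at a single quantile is $\sqrt n$ consistent for every penalty. If the hazard and reversed hazard of the errors are strictly log-concave, and the within-individual covariances of the covariates are also included, a sufficiently small penalty strictly reduces the asymptotic covariance matrix at any given quantile. At the median with $m\ge4$ even, one fixed penalty does so for all symmetric log-concave errors. The normal is the only error law for which the levels of the response add no information to its within-individual deviations.

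*AMS subject classifications:* 62J07; 62G20; 62G35

*Keywords:* Quantile regression; Penalty methods; Fixed effects; Short panels; Mundlak's theorem

## 1. Introduction

Penalizing the individual effects of a longitudinal model is ordinarily viewed as a trade. The penalty lets variation between individuals contribute to the slope estimates, and in return the effects are assumed to be unrelated to the covariates. Koenker [11] carried this idea from the Gaussian random effects estimator to quantile regression, using an $\ell_1$ penalty. He traced the prospective gain to the non-orthogonality of the covariates and the individual indicators, and supported it by simulations with independent effects.

Suppose that we refuse the trade. We assume nothing about the effects, and we discard the between variation by including the individual means of the covariates. Is there any reason left to shrink? For least squares, Mundlak [14] showed that there is none. For quantile regression the question seems not to have been asked, and the answer is different. The level of an individual's responses indicates how informative their ordering is, and the penalty makes use of this.

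We work in the location shift model with iid errors, a fixed panel length and a single quantile. Theorem 1 shows that correlated effects then cause no asymptotic bias, whatever the penalty. Theorems 2 and 3 give shape conditions on the error density under which some shrinkage is strictly better than none, for every joint law of covariates and effects. For the median with an even number $m\ge4$ of observations and symmetric log-concave errors, no tuning is required. Theorem 4 shows that, unless the errors are normal, even the best regular estimator based on within deviations leaves information unused.

Earlier theory for the penalty concerns mainly long panels. Lamarche [12] derived a variance minimizing penalty for effects independent of the covariates. Harding and Lamarche [7] relaxed independence by modelling the dependence, as Abrevaya and Dahl [1] had done for pooled quantile regression. Lamarche and Parker [13] allowed correlated effects with an asymptotically negligible penalty. The unpenalized estimator is treated in [4,5] and, for two periods, in [6]. The closest work for short panels is that of Khan and Tamer [10]. They estimate a common slope under unrestricted effects and stationary errors, from period-by-period quantile regressions on the whole covariate history. The cancellation behind Theorem 1 is akin to theirs, but their estimator involves neither individual effects nor a penalty. The efficiency comparisons are the contribution of the present paper.

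## 2. Models and methods

Consider the model
$$y_{ij}=x_{ij}^\top\beta+\alpha_i+u_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n, \tag{2.1}$$
with $\beta\in\mathbb R^p$ and $m\ge2$. Let $X_i$ be the matrix with rows $x_{ij}^\top$, and let $\mathbf 1$ be an $m$-vector of ones. A bar denotes an average over $j$, and a tilde the deviation from it. Thus
$$y_i=\tilde X_i\beta+\eta_i\mathbf 1+u_i,\qquad \eta_i=\alpha_i+\bar x_i^\top\beta .$$
Write $W_i=\tilde X_i^\top\tilde X_i$. Let $z_i$ be a vector of functions of $X_i$ whose span contains the constant and the coordinates of $\bar x_i$. No model relating $\alpha_i$ to $z_i$ is assumed.

### 2.1. Penalized least squares

**Proposition.** *If $\sum W_i$ is nonsingular, then for any penalty function $\mathcal P$, the $b$ component of a minimizer of*
$$\sum_{i,j}(y_{ij}-x_{ij}^\top b-z_i^\top\gamma-a_i)^2+\mathcal P(a_1,\dots,a_n)$$
*is the within estimator.*

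**Proof.** Absorbing $\bar x_i^\top b$ into $z_i^\top\gamma$, the criterion becomes
$$\sum_i\|\tilde y_i-\tilde X_ib\|^2+m\sum_i(\bar y_i-z_i^\top\gamma-a_i)^2+\mathcal P(a_1,\dots,a_n).$$
Only the first sum involves $b$. □

For the quadratic penalty this is Mundlak's theorem [14].

### 2.2. Penalized quantile regression

Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=t(\tau-I(t<0))$. Let $\hat\beta(\lambda)$ be the $b$ component of a measurable solution of
$$\min_{b,\gamma,a}\ \sum_{i,j}\rho_\tau(y_{ij}-x_{ij}^\top b-z_i^\top\gamma-a_i)+\lambda\sum_i|a_i| . \tag{2.2}$$
This is Koenker's estimator for one quantile, with $z_i$ among the covariates. At $\lambda=0$ it is the fixed effects estimator.

Concentrating out the $a_i$, and absorbing $\bar x_i^\top b$ as before, we minimize $\sum_iL_\lambda(y_i-\tilde X_ib-\mathbf 1z_i^\top\gamma)$, where
$$L_\lambda(r)=\min_a\Big\{\sum_j\rho_\tau(r_j-a)+\lambda|a|\Big\}.$$
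This function is convex, Lipschitz, positively homogeneous and symmetric in its arguments. Let $s$ denote its gradient and $s^0$ the gradient of $L_0$. A subscript $(j)$ marks the coordinate at which $r$ takes its $j$th smallest value, and $e_{(j)}$ is the corresponding unit vector.

Put $k=\lceil\tau m\rceil$ and $k'=\lfloor\tau m\rfloor+1$. If $\tau m$ is an integer, then $k'=k+1$ and we set $\lambda_0=1$. Otherwise $k'=k$, and $\lambda_0$ is the distance from $\tau m$ to the nearest integer.

**Lemma 1.** *If the coordinates of $r$ are distinct and nonzero, then*
$$s_{(j)}=\tau-1+\big[\,j-\tau m+\lambda\operatorname{sgn}r_{(j)}\,\big]_0^1,$$
*where $[\cdot]_0^1$ denotes truncation to $[0,1]$. In particular $\mathbf 1^\top s^0=0$, and for $0\le\lambda\le\lambda_0$,*
$$s=s^0+\lambda d,\qquad d=I(r_{(k)}>0)\,e_{(k)}-I(r_{(k')}<0)\,e_{(k')} . \tag{2.3}$$

**Proof.** Let $N(t)=\#\{j:r_j\le t\}$. The expression minimized in $L_\lambda$ is an integral over $t$. Its integrand is $\tau(m-N(t))+\lambda I(t<0)$ when $t\ge a$, and $(1-\tau)N(t)+\lambda I(t>0)$ when $t<a$. The second minus the first is $N(t)-\tau m+\lambda\operatorname{sgn}t$, which is nondecreasing in $t$. A single $a$ therefore selects the smaller integrand at almost every $t$, and
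$$L_\lambda(r)=\int\Big\{\tau(m-N(t))+\lambda I(t<0)+\min\big(0,\,N(t)-\tau m+\lambda\operatorname{sgn}t\big)\Big\}\,dt .$$
Moving $r_{(j)}$ to the right lowers $N$ from $j$ to $j-1$ on a short interval, which gives the formula. For $\lambda\le\lambda_0$ only the ranks $k$ and $k'$ are affected by $\lambda$. □

For even $m$ and $\tau=1/2$, the vector $s^0$ contains the scores of the median test of Brown and Mood [3]. The correction $\lambda d$ depends on the level of $r$.

## 3. Asymptotics

Throughout, $m$ is fixed and $n\to\infty$. We drop the index $i$, and write $A\prec B$ when $B-A$ is positive definite. The following conditions are imposed.

**A1.** The triples $(X_i,\alpha_i,u_i)$ are iid. The errors $u_1,\dots,u_m$ of an individual are iid and independent of $(X,\alpha)$.

**A2.** The errors have distribution function $F$ and a positive, absolutely continuous density $f$ with finite Fisher information.

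**A3.** $X$ and $z$ are bounded, and $EW$ and $Ezz^\top$ are positive definite.

Nothing is required of the conditional law of $\alpha$ given $X$, and neither $\alpha$ nor $u$ need have any moments. Let $\ell(t)=-f'(t)/f(t)$, and write $\ell$ also for the vector with coordinates $\ell(u_j)$.

**Theorem 1.** *Under A1–A3, for every $\lambda\ge0$, $\sqrt n(\hat\beta(\lambda)-\beta)$ converges in distribution to $\mathcal N(0,V(\lambda))$, where $V(\lambda)=D_1^{-1}D_0D_1^{-1}$ and*
$$D_0=\frac{E\big[W\|\tilde s\|^2\big]}{m-1},\qquad D_1=\frac{E\big[W\,\tilde s^\top\ell\big]}{m-1}.$$
*Here $s$ is evaluated at $r=a\mathbf 1+u$ with $a=\eta-z^\top\gamma_\lambda$. For $\lambda>0$, $\gamma_\lambda$ is the unique solution of $E[z\,\mathbf 1^\top s]=0$. For $\lambda=0$, $s$ does not depend on $a$.*

**Proof.** Take $\lambda>0$, write $L=L_\lambda$, and put $K(t)=E[L(u+t)-L(u)]$ for $t\in\mathbb R^m$. Since $s$ is bounded and $f'$ is integrable,
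$$\nabla K(t)=E\,s(u+t),\qquad \nabla^2K(t)=E\,s(u+t)\ell^\top,$$
and both are bounded and continuous.

The Hessian is positive definite. Indeed, for $\theta\ne0$, the function $\theta^\top\nabla^2K\,\theta$ is the convolution of a positive continuous density with the nonnegative measure $\partial_\theta^2L$. This measure vanishes only if $L$ is affine on every line parallel to $\theta$. That is impossible, because $L(r)\ge\min(\tau,1-\tau,\lambda)\max_j|r_j|$.

The population criterion
$$M(b,\gamma)=E\big[L(y-\tilde Xb-\mathbf 1z^\top\gamma)-L(y)\big]$$
is thus finite, convex and twice continuously differentiable. The function $M(\beta,\cdot)$ is strictly convex, and for $\gamma\ne0$ we have $M(\beta,t\gamma)/t\to EL(-\mathbf 1z^\top\gamma)>0$ as $t\to\infty$. It therefore has a unique stationary point $\gamma_\lambda$.

Given $(X,\alpha)$, the vector $r$ is exchangeable, and $s$ commutes with permutations. Hence $E[s\mid X,\alpha]$ is a multiple of $\mathbf 1$, while $E[ss^\top\mid X,\alpha]$ and $E[s\ell^\top\mid X,\alpha]$ are linear combinations of $I_m$ and $\mathbf 1\mathbf 1^\top$. For any such combination $B$,
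$$\tilde X^\top B\mathbf 1=0,\qquad \tilde X^\top B\tilde X=\frac{W}{m-1}\operatorname{tr}\big\{(I_m-\mathbf 1\mathbf 1^\top/m)B\big\}.$$
It follows that $(\beta,\gamma_\lambda)$ is a stationary point of $M$. The Hessian there is positive definite and block diagonal, with leading block $D_1$. The score for $b$, namely $\tilde X^\top s$, has covariance $D_0$. This matrix is nonsingular because $E[\tilde s^\top\ell\mid X,\alpha]>0$.

We now use the following result of Niemiro [15]. Suppose that an iid convex criterion has subgradients that are square integrable near the population minimizer, and that the population criterion has a positive definite Hessian $H$ there. Then the estimation error is $-H^{-1}$ times the average subgradient at that point, plus $o_p(n^{-1/2})$. This gives
$$\sqrt n(\hat\beta(\lambda)-\beta)=D_1^{-1}n^{-1/2}\sum_i\tilde X_i^\top s_i+o_p(1).$$

When $\lambda=0$, $\gamma$ drops out. The bound $L_0(r)\ge\min(\tau,1-\tau)(r_{(m)}-r_{(1)})$ supplies positive definiteness in the directions orthogonal to $\mathbf 1$, and the rest is unchanged. □

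### 3.1. The gain from shrinkage

The norm $\|s^0\|$ is a constant. Define
$$T=E\,\ell^\top s^0>0,\qquad c=T/\|s^0\|^2,$$
$$P_+(a)=P(u_{(k)}>-a),\qquad P_-(a)=P(u_{(k')}<-a).$$

**Lemma 2.** *For $0<\lambda\le\lambda_0$, the variable $a$ does not depend on $\lambda$, and $E[z\{P_+(a)-P_-(a)\}]=0$. Moreover*
$$(m-1)\big\{V(\lambda)^{-1}-V(0)^{-1}\big\}=E[W\,G_\lambda(a)]+R_\lambda,$$
*where $R_\lambda$ is positive semidefinite and $O(\lambda^2)$, and*
$$G_\lambda(a)=2c\lambda\,E\big[d^\top(\tilde\ell-cs^0)\mid a\big]-c^2\lambda^2\Big(1-\frac1m\Big)\{P_+(a)+P_-(a)\}. \tag{3.1}$$

**Proof.** By (2.3), $\mathbf 1^\top s=\lambda\mathbf 1^\top d$, so $\lambda$ cancels from the equation for $\gamma_\lambda$. This gives the first two claims. Next,
$$D_1D_0^{-1}D_1=2cD_1-c^2D_0+(D_1-cD_0)D_0^{-1}(D_1-cD_0).$$
At $\lambda=0$ we have $D_1=cD_0$, so the last term is $O(\lambda^2)$. Substitute $\tilde s=s^0+\lambda\tilde d$ in the first two terms, and note that $\|\tilde d\|^2=1-1/m$ whenever $d\ne0$. □

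**Theorem 2.** *Assume A1–A3. Suppose that $f/F$ and $f/(1-F)$ are strictly log-concave, and that the span of $z$ contains the entries of $W$. Then for every $m\ge2$ and $\tau\in(0,1)$ there is a $\bar\lambda>0$ such that*
$$V(\lambda)\prec V(0)\qquad\text{for }0<\lambda<\bar\lambda .$$
*If $m\ge3$ and $\tau m=k$ is an integer, one may take*
$$\bar\lambda=\min\Big\{1,\ \frac m{m-1}\Big(1-\frac{E\ell_{(k+1)}-E\ell_{(k)}}{c}\Big)\Big\}, \tag{3.2}$$
*which is positive and does not depend on the law of $(X,\alpha)$.*

**Proof.** Given $u_{(j)}=t$, there are $j-1$ errors drawn from $F$ restricted below $t$, and $m-j$ drawn from $F$ restricted above $t$. Their scores have means $-f(t)/F(t)$ and $f(t)/(1-F(t))$ respectively. So
$$\mu_j(t):=E[\tilde\ell_{(j)}\mid u_{(j)}=t]=\frac1m\Big\{(m-1)\ell(t)+(j-1)\frac{f(t)}{F(t)}-(m-j)\frac{f(t)}{1-F(t)}\Big\}. \tag{3.3}$$
Equivalently,
$$m\,\mu_j=-(j-1)\Big(\log\frac fF\Big)'-(m-j)\Big(\log\frac f{1-F}\Big)'.$$
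Thus every $\mu_j$ is strictly increasing. Two increasing functions of one random variable are positively correlated, so
$$C_j(a):=\operatorname{Cov}\big(\mu_j(u_{(j)}),\,I(u_{(j)}>-a)\big)>0$$
for every real $a$. Put $C=C_k+C_{k'}$. Since $E\mu_j(u_{(j)})=E\ell_{(j)}$,
$$E[d^\top\tilde\ell\mid a]=C(a)+P_+(a)\,E\ell_{(k)}-P_-(a)\,E\ell_{(k')} . \tag{3.4}$$

The entries of $W$ lie in the span of $z$, so Lemma 2 gives $E[WP_+(a)]=E[WP_-(a)]=:Q$. Therefore
$$E[WG_\lambda(a)]=2c\lambda\Big\{E[WC(a)]+\Big(\zeta-c\lambda\frac{m-1}m\Big)Q\Big\}, \tag{3.5}$$
where
$$\zeta=c\,(s^0_{(k')}-s^0_{(k)})-(E\ell_{(k')}-E\ell_{(k)}).$$
The matrix $E[WC(a)]$ is positive definite. By Lemma 2, the first assertion follows if $\zeta\ge0$.

If $\tau m$ is not an integer, then $k'=k$ and $\zeta=0$. If $\tau m=k$, then $s^0_{(k+1)}-s^0_{(k)}=1$ and $\|s^0\|^2=k(m-k)/m$. Also
$$T=\sum_{j>k}E\ell_{(j)}=-\sum_{j\le k}E\ell_{(j)}.$$
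Hence
$$\zeta=\Big(\frac T{m-k}-E\ell_{(k+1)}\Big)+\Big(\frac Tk+E\ell_{(k)}\Big).$$
Now $1/f=F/f+(1-F)/f$ is a sum of log-convex functions, so $f$ is log-concave. Thus $\ell(t)$ is nondecreasing and nonconstant, and $E\ell_{(j)}$ is strictly increasing in $j$. Both brackets are therefore nonnegative, and at least one is positive if $m\ge3$. Finally, the coefficient of $Q$ in (3.5) is nonnegative for $\lambda$ up to the value (3.2). □

The normal and logistic laws satisfy the hypothesis. For the logistic, the two ratios are $1-F$ and $F$, and (3.2) equals $(m-2)/(m-1)$. For the standard normal, the second derivative of the log hazard at $t$ is $-\operatorname{Var}(u_1\mid u_1>t)$, and the other ratio follows by symmetry.

Theorem 2 is an analogue of the existence theorem of Hoerl and Kennard [8] for ridge regression. Here, however, the reduction in variance brings no asymptotic bias.

When $\tau m$ is not an integer the proof uses only $C>0$, and this condition is nearly necessary. Suppose that $C(a_0)<0$ for some $a_0$. Let $\eta$ be independent of $X$, with mass $1/4$ at $a_0$ and the rest divided between two points $\pm a_1$ so that $E[P_+(\eta)-P_-(\eta)]=0$. Then $a=\eta$. Since $C(\pm a_1)\to0$ as $a_1\to\infty$, we have $EC(a)<0$ for large $a_1$. By (3.5) and Lemma 2, all small penalties then increase the covariance matrix.

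### 3.2. The median

For median regression with symmetric errors, the entries of $W$ need not be included in $z$, and more can be said. Let $g(v)=v(1-v)$, and let
$$\omega(v)=\sqrt{g(v)}\,\big/\,f(F^{-1}(v))$$
be the asymptotic standard deviation of the $v$th sample quantile.

**Theorem 3.** *Assume A1–A3, let $\tau=1/2$, and let $f$ be symmetric about zero.*

*(i) If $m\ge4$ is even and $f$ is log-concave, then $V(\lambda)\prec V(0)$ for all $0<\lambda\le1/2$.*

*(ii) If $m\ge3$ is odd and $\omega$ is strictly increasing on $[1/2,1)$, then $V(\lambda)\prec V(0)$ for all sufficiently small $\lambda>0$. If instead $\omega$ fails to be nondecreasing there, then for every sufficiently large odd $m$ there is a law of the effects under which $V(\lambda)\succ V(0)$ for all sufficiently small $\lambda>0$.*

**Proof.** Put $U_j=F(u_j)$ and $v=F(-a)$.

*Part (i).* Here $m=2k$ and $c=4T/m$, and $d^\top s^0=-1/2$ whenever $d\ne0$. For $\lambda\le1/2$, (3.1) gives $G_\lambda(a)\ge2c\lambda\,\Gamma(v)$, where
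$$\Gamma(v)=\Delta(v)+\kappa T\Big\{1-\binom mk g(v)^k\Big\},\qquad \kappa=\frac{m+1}{m^2},$$
$$\Delta(v)=E[\tilde\ell_{(k)};\,U_{(k)}>v]-E[\tilde\ell_{(k+1)};\,U_{(k+1)}<v].$$
It suffices to show that $\Gamma>0$.

The function $\ell(t)$ is odd and nondecreasing. So $\ell(u_j)$ is an integral, against a nonzero nonnegative measure on $0<h\le1/2$, of the step scores
$$\ell_h(U_j)=I(U_j>1-h)-I(U_j<h).$$
Both $\Delta$ and $T$ are linear in the score, so we may replace $\ell$ by $\ell_h$. We also use the symmetry $\Gamma(v)=\Gamma(1-v)$.

Let $N$ be binomial $(m,h)$, and put $B=\binom{m-1}k$ and $\pi=\binom mk2^{-m}$. Counting ranks gives
$$T=T(h)=mh-2E(N-k)_+,\qquad T'(h)=mkB\int_h^{1-h}g^{k-1}.$$
In particular $T(h)\le T(1/2)=k(1-\pi)$. We need two inequalities:
$$\pi\ge\frac1{m+1},\qquad \pi<\kappa k(1-\pi). \tag{3.6}$$
The first holds because $\pi$ is the largest of $m+1$ binomial probabilities. The second is equivalent to $\pi<(2k+1)/(6k+1)$. It reads $3/8<5/13$ for $k=2$, and follows from $\pi\le5/16$ for $k\ge3$.

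The calculation in (3.3) applies with $v$, $\ell_h(v)$ and $\min(h,v,1-v)$ in place of $F(t)$, $\ell(t)$ and $f(t)$. The densities of $U_{(k)}$ and $U_{(k+1)}$ are $mBg^{k-1}(1-v)$ and $mBg^{k-1}v$. Differentiating, we find for $v>1/2$,
$$\frac{\Gamma'(v)}{Bg(v)^{k-1}}=-(m-1)\ell_h(v)+(2v-1)\Big\{(k-1)\frac{\min(h,1-v)}{g(v)}+m\kappa T\Big\}.$$
This is positive for $v<1-h$. For $v>1-h$ it is at most $-k+m\kappa T$, which is nonpositive by the first inequality in (3.6). So it remains to check the endpoints $v=1/2$ and $v=1$.

At $v=1/2$, conditioning on the number of $U_j$ above $1/2$ gives $\Delta(1/2)=2P(N>k)-2h\pi$. Thus
$$\Gamma(1/2)=2h\{\kappa k(1-\pi)-\pi\}+2\{P(N>k)-\kappa(1-\pi)E(N-k)_+\}.$$
The first term is positive by (3.6). The second is nonnegative, because $(N-k)_+\le kI(N>k)$ and $\kappa k<1$.

At $v=1$ we have $\Gamma(1)=\kappa T(h)-\pi(h)$, where $\pi(h)=P(N=k)$. Since $\pi'(h)=mB(1-2h)g(h)^{k-1}$, the substitution $w=1/2-h$ gives
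$$\frac{T'(h)}{\pi'(h)}=k\int_0^1\Big(\frac{1/4-w^2t^2}{1/4-w^2}\Big)^{k-1}dt ,$$
which decreases in $h$. Both $T(h)$ and $\pi(h)$ vanish at $h=0$, so their ratio decreases as well. Hence $T(h)/\pi(h)\ge k(1-\pi)/\pi>1/\kappa$, and $\Gamma(1)>0$.

*Part (ii).* Now $k=k'=(m+1)/2$, $s^0_{(k)}=0$ and $E\ell_{(k)}=0$. By (3.1) and (3.4),
$$G_\lambda(a)=2c\lambda C(a)-c^2\lambda^2(1-1/m),$$
and $C$ is even. Formula (3.3) becomes
$$\mu_k(F^{-1}(v))=-\frac{m-1}m\sqrt{g(v)}\,(1/\omega)'(v),$$
and $U_{(k)}$ has density proportional to $g^{(m-1)/2}$. Integrating by parts, for $v\ge1/2$ we find that $C(a)$ is a positive multiple of
$$\int_v^1\Big\{\frac1{\omega(v)}-\frac1{\omega(t)}\Big\}\,d\big(-g(t)^{m/2}\big). \tag{3.7}$$
This is positive if $\omega$ is strictly increasing, which proves the first claim.

If $\omega$ is not nondecreasing, continuity yields $1/2\le v<v_1<1$ with $\omega(t)<\omega(v)$ on $(v,v_1]$. Fix $v<v'<v''<v_1$. For some $\epsilon>0$ not depending on $m$, (3.7) is at most
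$$-\epsilon\{g(v')^{m/2}-g(v'')^{m/2}\}+g(v_1)^{m/2}/\omega(v),$$
which is negative for large $m$. Let $\eta=\pm F^{-1}(v)$ with equal probabilities, independently of $X$. Then $a=\eta$ by symmetry, and Lemma 2 gives the second claim. □

The condition in (ii) says that sample quantiles become less precise away from the median. It holds for the normal, logistic, Laplace and Cauchy laws.

### 3.3. Information in the levels

One might suspect that the penalty merely repairs an inefficient use of the within deviations. Let $J_0$ be the Fisher information about $\beta$ in $(X,\tilde y)$ when $f$ is known. By the convolution theorem [16, Theorem 8.8], $J_0^{-1}$ is a lower bound for the asymptotic covariance of every regular estimator based on the within deviations.

**Theorem 4.** *Assume A1–A3. If $f$ is normal, then $J_0^{-1}$ is a lower bound for all regular estimators. If $f$ is not normal, then whatever the law of $(X,\alpha)$, there is an estimator whose asymptotic covariance under that law is $\prec J_0^{-1}$. The estimator is tailored to that law, but it is $\sqrt n$ consistent and asymptotically normal with mean zero under every law satisfying A1–A3.*

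**Proof.** Put $r=\eta\mathbf 1+u$, $\psi_*=E[\tilde\ell\mid X,r]$ and $\psi_0=E[\tilde\ell\mid\tilde u]$. In the submodel that holds $f$ and the law of $(X,\eta)$ fixed, the score for $\beta$ is $\tilde X^\top\psi_*$. Call its information $J$. The score from $(X,\tilde y)$ is $\tilde X^\top\psi_0$. Since $\psi_0=E[\psi_*\mid X,\tilde u]$, exchangeability gives
$$J-J_0=E\big[W\|\psi_*-\psi_0\|^2\big]/(m-1).$$
For normal errors $\tilde\ell$ is a multiple of $\tilde u=\tilde r$. Then $J=J_0$, and the convolution theorem gives the first claim.

Suppose that $\psi_*=\psi_0$ almost surely for some value of $X$. These vectors are minus the gradients, in the directions orthogonal to $\mathbf 1$, of the log densities of $r$ given $X$ and of $\tilde u$. Both densities are positive, so their ratio is a function of $\bar r$ alone. Hence $\eta+\bar u$ is conditionally independent of $u_1-u_2$.

The conditional characteristic function of $\eta$ does not vanish near zero, and may be cancelled there. This shows that the characteristic function $\hat f$ of the errors satisfies
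$$\hat f(t+t')\,\hat f(t-t')=\hat f(t)^2\,|\hat f(t')|^2$$
for small $t,t'$. The third differences of $\log\hat f$ therefore vanish near zero. So $\log\hat f$ is quadratic there, and $f$ is normal. Consequently, for non-normal $f$ we have $E[\|\psi_*-\psi_0\|^2\mid X]>0$ almost surely, and $J\succ J_0$.

Now approximate $\psi_*$ in $L^2$ by a smooth, compactly supported function $\psi(X,r)$. Averaging over permutations of $r$, we may assume that $\psi$ commutes with them. Then $E\tilde X^\top\psi(X,r)=0$ under every law satisfying A1–A3. Under the given law, integration by parts shows that
$$H:=E\tilde X^\top(\nabla_r\psi)\tilde X=E\tilde X^\top\psi\psi_*^\top\tilde X .$$
Both $H$ and $A:=E\tilde X^\top\psi\psi^\top\tilde X$ tend to $J$ as $\psi\to\psi_*$. Fix $\psi$ with $H^{-1}A(H^{-1})^\top\prec J_0^{-1}$, and set
$$\check\beta=\hat\beta(0)+H^{-1}n^{-1}\sum_i\tilde X_i^\top\psi\big(X_i,\,y_i-\tilde X_i\hat\beta(0)\big).$$
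By Taylor expansion and the representation in the proof of Theorem 1, $\check\beta$ is asymptotically linear under every law, with a mean zero influence function. Under the given law the contribution of $\hat\beta(0)$ cancels, and the covariance is $H^{-1}A(H^{-1})^\top$. □

The functional equation is the one in the Kac–Bernstein characterization of the normal law [9]. That the distribution of incidental parameters can be useful in estimating a structural one is an old theme; see Bickel and Klaassen [2].

## 4. Examples

Three exact calculations indicate the size of the gain. In each, $\tau=1/2$ and $\alpha$ is a linear function of $z$ plus a term $a$ independent of $X$. The estimator's validity does not rely on this structure. We then have $V(\lambda)=V(0)/e(\lambda)$, with
$$e(\lambda)=\frac{(E\tilde s^\top\ell)^2}{T^2}\cdot\frac{\|s^0\|^2}{E\|\tilde s\|^2}.$$

First, let $m$ be even and let $u_0=-a$ have the same law as the errors. At $\lambda=1/2$ the penalty acts as one more observation, and
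$$s_j=\tfrac12\operatorname{sgn}\{u_j-\operatorname{med}(u_0,\dots,u_m)\}.$$
These $m+1$ scores are exchangeable and sum to zero. Hence $E\|\tilde s\|^2=(m-1)/4$ and $E\tilde s^\top\ell=(m-1/m)\,Es_1\ell(u_1)$. The two middle order statistics of $m$ errors have, on average, the density of the median of $m-1$ errors, so $Es_1\ell(u_1)=T/m$. For every $f$ satisfying A2, therefore,
$$e(1/2)=\frac{(m+1)^2(m-1)}{m^3}.$$
This equals 1.125, 1.172, 1.134 and 1.089 for $m=2,4,6$ and 10.

For even $m$, part of the gain comes from modifying the scores of the two middle ranks, which could be done without using the levels. The second example shows that Koenker's estimator can outperform all such modifications. For $m=2$ and $\lambda\le1$,
$$L_\lambda(r)=\frac{1-\lambda}2|r_1-r_2|+\frac\lambda2(|r_1|+|r_2|).$$
Pairs that straddle the fitted value thus receive extra weight. Let $S=P(r_1r_2<0)$ and $\theta=Ef(-a)/(2\int f^2)$. Then
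$$V(0)^{-1}=8\Big(\int f^2\Big)^2EW,\qquad e(\lambda)=\frac{(1-\lambda+\lambda\theta)^2}{S+(1-\lambda)^2(1-S)} .$$
Take standard Laplace errors, and let $a$ be Laplace with scale $1/2$. Then $\theta=2/3$ and $S=5/12$, and
$$V(9/14)^{-1}=\tfrac{22}{35}EW\approx0.629\,EW,\qquad J_0=EW\int_0^\infty\frac{t^2e^{-t}}{1+t}\,dt\approx0.596\,EW .$$
The penalized estimator therefore beats maximum likelihood based on differences.

The ratio can be made arbitrarily large. Take $a=0$ and errors from $(1-\epsilon)\mathcal N(0,1)+\epsilon\,\mathcal N(0,\delta^2)$, with $\epsilon=\delta^{3/4}$ and $\delta\to0$. Then $V(1)^{-1}=4f(0)^2EW$ is of order $\delta^{-1/2}$. The narrow component of $u_1-u_2$ has weight $\epsilon^2$ and contributes only $O(\epsilon^4\delta^{-3})=O(1)$ to its Fisher information, so $J_0$ stays bounded.

Finally, the gain can be slight. Let $m=3$, with standard logistic errors and $a$ of the same law. Then $\mu_2=(2F-1)/3$, $Ed^\top\tilde\ell=1/15$ and $T=1/2$. For $\lambda\le1/2$,
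$$e(\lambda)=\frac{(1+2\lambda/15)^2}{1+4\lambda^2/3},$$
whose maximum is $76/75$, at $\lambda=1/10$.

## 5. Extensions

All of the results concern model (2.1), in which every quantile has the same slope. When the slopes vary with $\tau$, the penalized and unpenalized estimators may have different limits for fixed $m$, and a comparison would have to include bias. The joint estimator of several quantiles, with common individual effects, has not been treated. Outside the cases covered by (3.2) and Theorem 3(i), the range of beneficial penalties may depend on the law of the effects, and a data-driven choice remains to be studied. It would also be useful to know how much of the information $J-J_0$ a convex penalty can recover.
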